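\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{Reaching a Wasserstein--Fisher--Rao Stationary Point Requires Exponentially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact JKO steps for the Kullback--Leibler divergence in the Wasserstein--Fisher--Rao (WFR) geometry converge for every target. We study what remains of this guarantee when the potential can be evaluated only $Q$ times. We ask merely for an approximate stationary point, which may miss all modes but one. For the Wasserstein gradient alone, and for the Fisher--Rao gradient alone, polynomially many evaluations suffice. We prove that any algorithm which brings the squared WFR gradient below $\varepsilon$ in dimension $d$ needs $\exp(\Omega(\min\{d,1/\varepsilon\}))$ evaluations. We also find the sharp rate. At Fisher information of order $1/d$, the smallest Fisher--Rao gradient that can be guaranteed is of order $d/\log Q$. This rate is attained without any reweighting, by the Langevin algorithm with a random time horizon.
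\end{abstract}

\noindent\textbf{Keywords:} Wasserstein--Fisher--Rao distance, sampling from Boltzmann densities, JKO scheme, query complexity, metastability

\section{Introduction}

Consider a Boltzmann density $\pi=\exp(-V)$ on $\R^d$ with unknown mass $Z$, and suppose that we can evaluate $V$ and its derivatives. If $\tilde\pi=\pi/Z$ is multimodal, a sampler has to find the modes and has to give them the correct masses. The first task needs exponentially many evaluations, because a narrow well can be hidden anywhere \cite{GLR18,HZ25}. The second task looks more tractable. It is nevertheless an obstacle in practice \cite{GNG25}, and polynomial guarantees for it rely on assumptions about the modes \cite{LS25}.

When global minimization is out of reach, one settles for a stationary point. For the Kullback--Leibler (KL) divergence in the Wasserstein geometry, the squared gradient norm is the relative Fisher information. Balasubramanian, Chewi, Erdogdu, Salim and Zhang \cite{BCESZ22} showed that the Langevin algorithm makes it small in polynomial time, with no convexity or isoperimetry. The complexity of this task was studied further in \cite{CGLL23,CW26}. The weakness of the Fisher information is that it does not see the masses of separated modes.

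The Wasserstein--Fisher--Rao (WFR) metric \cite{CPSV18,LMS18} adds a reaction term that does see them. It underlies birth--death samplers \cite{LLN19,LSW23} and recent neural Jordan--Kinderlehrer--Otto (JKO) schemes \cite{DHS26,SKSH26}. Our starting point is the work of Duan, Hertrich and Steidl \cite{DHS26}. They prove that the exact WFR JKO iterates converge geometrically at a rate independent of the target, and they approximate the steps by reweighted normalizing flows.

Their proof has two ingredients. One is a pointwise lower bound on $\rho_k/\pi$ \cite[Lemma 3.4]{DHS26}. It places mass in every hidden well, so an implementation cannot be expected to reproduce it. The other is a descent lemma \cite[Lemma 3.3]{DHS26}, which bounds the Fisher--Rao gradient by the length of the step. This suggests a more modest goal, namely a \emph{WFR stationary point}. Such a distribution may overlook modes, but the modes it does represent have the correct relative masses. Even a single mode qualifies. Lower bounds based on a hidden well do not exclude this goal, since the sampler may ignore the well.

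We show that this goal is also exponentially hard, and we determine how closely it can be approached. Our hard targets have basins nested inside basins, with one level for each dyadic time scale. Whatever a sampler does, there is a level at which it puts a substantial part of its mass, but not all of it, into one basin. The volume of that basin is invisible to local queries, so this part has the wrong weight.

Some of our tools have a history. That a random graph looks like a tree until a birthday collision occurs is the principle behind the lower bounds of Goldreich and Ron \cite{GR02}. Hierarchical relaxation is a classical model in physics \cite{OS85}. The upper bound borrows time averaging from \cite{BCESZ22}, and the idea that a small entropy increment forces regularity of a heat kernel from the theory of random walks \cite{KV83,BDKY15}.

\subsection*{Contributions}
\begin{enumerate}
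\item We prove that reaching squared WFR gradient $\varepsilon$ requires $\exp(\Omega(\min\{d,1/\varepsilon\}))$ queries, for every reaction parameter $\alpha>\varepsilon$. The bound allows randomized training, unlimited computation and a small constant error in total variation (Theorem \ref{thm:lower} and Corollary \ref{cor:stat}).
\item We deduce the same bound for sampling from a single metastable set of the algorithm's own choice, and for every WFR descent scheme, even one that may stall at any approximate stationary point (Corollaries \ref{cor:stat} and \ref{cor:descent}).
\item For $d^{C}\le Q\le e^{cd}$ queries and Fisher information at most $c/d$, we show that the optimal Fisher--Rao gradient norm is $\Theta(d/\log Q)$. The Langevin algorithm attains it (Theorem \ref{thm:upper}). In the worst case, reaction, resampling and learning therefore gain at most a constant factor in this quantity.
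\end{enumerate}

\subsection*{Outline of the paper}
Section \ref{sec:prelim} defines the targets, the samplers and stationarity. Section \ref{sec:tree} isolates the obstruction in a model on trees. Section \ref{sec:lower} realizes this model by a potential on $\R^d$ and proves the lower bound. Section \ref{sec:upper} contains the matching upper bound. Routine properties of the construction are checked in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\gamma$ for the standard Gaussian measure and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Targets and Samplers}
Let $C_0$ be the absolute constant from Lemma \ref{lem:good}. The class $\mathcal V_d$ consists of all $V\in C^2(\R^d)$ with
\[
\bigl|V(x)-\tfrac12|x|^2\bigr|\le C_0d,\qquad -C_0d\,I\preceq\nabla^2V(x)\preceq C_0I .
\]
The Hessian bounds are those of a mixture of unit Gaussians with means of norm $O(\sqrt d)$. Since $|\nabla W|^2\le2\|\nabla^2W\|_\infty(\sup W-\inf W)$ for $W=V-|\cdot|^2/2$, every $V\in\mathcal V_d$ satisfies
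\begin{equation}\label{eq:basic}
e^{-2C_0d}\gamma\le\tilde\pi\le e^{2C_0d}\gamma,\qquad |\nabla V(x)-x|\le Cd .
\end{equation}
In particular, rejection sampling produces $\tilde\pi$ itself with $e^{O(d)}$ queries.

A \emph{$Q$-query sampler} is a measurable procedure with two independent random seeds, a training seed $\omega$ and a sampling seed. It evaluates $V$, $\nabla V$ and $\nabla^2V$ at no more than $Q$ adaptively chosen points, whatever the answers are, and returns a point of $\R^d$. We denote the conditional law of this point given $\omega$ by $\rho_{V,\omega}$.

This model covers Markov chains, interacting particles and neural samplers. For the method of \cite{DHS26}, the seed $\omega$ drives the training. A trained reweighted flow needs no further queries. Since computation is free, it can then be sampled exactly, however degenerate its weights are.

\subsection{Wasserstein--Fisher--Rao Stationarity}
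The WFR metric with parameter $\alpha>0$ charges $\int(|v|^2+g^2/\alpha)\d\rho$ for a velocity $v$ and a reaction rate $g$. The squared gradient norm of $\kl(\rho\|\pi)=\int\log(\rho/\pi)\d\rho-\rho(\R^d)+Z$ in this metric is
\[
D_\alpha(\rho)=\int\Bigl(\bigl|\nabla\log\tfrac\rho\pi\bigr|^2+\alpha\log^2\tfrac\rho\pi\Bigr)\d\rho .
\]
For a probability measure $\rho=f\tilde\pi$, let
\[
\FI(\rho)=4\int|\nabla\sqrt f|^2\d\tilde\pi,\qquad R(\rho)=\Var_\rho(\log f),
\]
with the value $+\infty$ where these are not defined. If $\rho=m\tilde\rho$ has mass $m$ and $\bar u=\int\log(\rho/\pi)\d\tilde\rho$, then
\begin{equation}\label{eq:split}
D_\alpha(\rho)=m\bigl(\FI(\tilde\rho)+\alpha R(\tilde\rho)+\alpha\bar u^2\bigr).
\end{equation}
We call a probability measure \emph{$\varepsilon$-stationary} if $\FI+\alpha R\le\varepsilon$. Thus we measure the gradient per unit mass, and we grant the algorithm the best total mass, for which $\bar u=0$. We refer to $\sqrt R$ as the Fisher--Rao gradient norm.

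Each term alone is easy to make small. For $\FI$ this is the result of \cite{BCESZ22}. For $R$, the uniform distribution on a tiny ball will do.

Single modes make both terms small. Call a Borel set $S$ with $\pi(S)>0$ \emph{$\varepsilon$-metastable} if $\pi(\{x\notin S:\operatorname{dist}(x,S)<1\})\le\varepsilon\pi(S)$.

\begin{lemma}\label{lem:mode}
If $S$ is $\varepsilon$-metastable, then some probability measure $\rho$ satisfies $\TV(\rho,\tilde\pi(\cdot\,|\,S))\le\varepsilon$, $\FI(\rho)\le4\varepsilon$ and $R(\rho)\le\varepsilon$.
\end{lemma}

\begin{proof}
Take $\rho\propto\chi^2\pi$ with $\chi=(1-\operatorname{dist}(\cdot,S))_+$. The functions $\chi^2-1_S$, $|\nabla\chi|^2$ and $\chi^2\log^2(\chi^2)$ take values in $[0,1]$. They vanish almost everywhere outside the set in the definition of metastability.
\end{proof}

\section{Hierarchical Addresses on a Tree}\label{sec:tree}

In this section, a sampler is just a probability measure $\mu$ on the vertices of a locally finite rooted tree. We fix integers $J,\ell\ge1$ and assume that $\mu$ is supported within distance $2^J$ of the root.

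\subsection{A Component of Intermediate Mass}
We first show that random cutting, at a suitable dyadic rate, leaves a piece that is neither negligible nor almost everything.

\begin{lemma}\label{lem:perc}
For every $\theta\in(0,1)$ there is $\delta>0$, depending only on $\theta$, with the following property. For every $\mu$ there is $j\in\{1,\dots,J\}$ such that, if the edges are cut independently with probability $2^{-j}$, then with probability at least $1-\theta$ the largest mass of a component is at least $\delta$ and, unless $j=1$, at most $4/5$.
\end{lemma}

\begin{proof}
Let $r\le2^J$ be the smallest integer radius of a ball of mass at least $1/2$. Put $\kappa=\log(24/\theta)$. Let $j$ be the smallest positive integer for which $\lambda=2^{-j}$ satisfies $\lambda r<2\kappa$. Then $j\le J$.

Suppose that $j>1$, so that $\lambda r\ge\kappa$. The sum of the squared component masses is the $\mu\otimes\mu$-measure of the connected pairs. By minimality of $r$, pairs at distance less than $r$ contribute at most $1/2$. The contribution of the other pairs has mean at most $e^{-\kappa}$, so it exceeds $1/8$ with probability at most $\theta/3$. Outside this event, all masses are at most $\sqrt{5/8}<4/5$.

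For the lower bound, let $\mu'$ be the restriction of $\mu$ to a ball of radius $r$ and mass at least $1/2$, and root the tree at its center. A path of length at most $r$ remains uncut with probability at least $4^{-\lambda r}\ge s:=16^{-\kappa}$. Put $\beta=\theta s^2/48$, and call a vertex heavy if the subtree rooted at it has $\mu'$-mass at least $\beta$. The heavy vertices form a subtree with at most $1/\beta$ vertices at each depth, hence with at most $r/\beta$ edges. With probability at least $1-\theta/3$, at most $6\kappa/(\beta\theta)$ of these edges are cut.

Let $S$ be the $\mu'$-mass that remains connected to some heavy vertex. Then $\E S\ge s/2$. The branches hanging off the heavy subtree contribute independently, and each has mass less than $\beta$. Hence $\Var S\le\beta$ and $\P(S<s/4)\le\theta/3$. Outside the exceptional events, a mass of at least $s/4$ is shared by at most $1+6\kappa/(\beta\theta)$ components. This gives $\delta$.
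\end{proof}

\subsection{Basins of Random Volume}
Let the alphabet $\mathcal A$ consist of all binary words with length in $\{\ell+1,\dots,2\ell\}$. Give a letter of length $\xi$ the probability $\nu_1=2^{-\xi}/\ell$, so that the length is uniformly distributed. An \emph{address} is an element of $\mathcal A^J$, and we set $\nu=\nu_1^{\otimes J}$. Later, an address will name a basin and $\nu$ will be its volume.

We assign random addresses to the vertices of the tree. The edges receive independent \emph{marks} in $\{0,\dots,J\}$ with law $(p_j)$, where $\sum_{i\ge j}p_i=2^{-j}$. The address of the root has law $\nu$. Across an edge with mark $j$, the child redraws the first $j$ letters from $\nu_1$ and inherits the others. Let $r_\mu$ be the image of $\mu$ under the address map.

\begin{proposition}\label{prop:tree}
For every $\theta\in(0,1)$ there is $\delta>0$ such that, for all $J$, all $\ell\ge\delta^{-2}$ and all $\mu$, the following holds with probability at least $1-\theta$. Either $\max_br_\mu(b)\ge\delta$, or
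\begin{equation}\label{eq:rough}
r_\mu\Bigl(\Bigl|\log\frac{r_\mu}{\nu}-L\Bigr|>\delta\ell\Bigr)>\frac\delta8\qquad\text{for all }L\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Take $j$ and $\delta$ from Lemma \ref{lem:perc} for $\theta/2$, and decrease $\delta$ so that $\delta\le\theta/26$. An $i$-cluster is a component left after cutting all edges with mark at least $i$. Given the marks, the $i$-th letter is constant on each $i$-cluster. These letters are independent with law $\nu_1$, over all clusters and all $i$.

Fix marks for which the conclusion of Lemma \ref{lem:perc} holds. If $j=1$, the whole address is constant on a cluster of mass at least $\delta$, and the first alternative holds. Otherwise there is a $j$-cluster $U$ with $\delta\le\mu(U)\le4/5$. Condition on all letters except the $j$-th letter of $U$, and let $\xi$ be its length.

Split $r_\mu=r_1+r_2$ into the images of $\mu|_U$ and $\mu|_{U^c}$. Let $m_i$ be the smallest median of $\log(r_i/\nu)$ under the normalization of $r_i$. The measure $r_2$ is now fixed. The measure $r_1$ is the product of a point mass in the $j$-th letter and a fixed measure in the other letters. Therefore
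\begin{equation}\label{eq:median}
m_1-m_2=\xi\log2+\text{const}.
\end{equation}

Suppose that \eqref{eq:rough} fails for some $L$. Each $r_i$ has mass at least $\delta$, satisfies $r_i\le r_\mu$, and gives mass at most $\delta/8$ to the set $\{r_i<\delta r_\mu/8\}$. Hence
\[
|\log(r_i/\nu)-L|\le\delta\ell+\log(8/\delta)\le2\delta\ell
\]
on at least three quarters of the mass of $r_i$. It follows that $|m_1-m_2|\le4\delta\ell$. By \eqref{eq:median}, at most $1+8\delta\ell/\log2\le13\delta\ell$ of the $\ell$ equally likely values of $\xi$ allow this. The conditional probability is thus at most $13\delta\le\theta/2$.
\end{proof}

\section{Query Lower Bound}\label{sec:lower}

We now build a random target on which every sampler behaves like a measure on a tree. Let $n\le d$ and $2\le Q\le e^{cn}$, where $c>0$ is small. In particular, $n\ge(\log2)/c$ is large. A quantity is \emph{negligible} if it is at most $Ce^{-n/C}$.

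We work in $\R^n$. If $n<d$, all densities below are multiplied by $\exp(-|x'|^2/2)$ in the remaining coordinates $x'$, and normalized where appropriate. This keeps the Poincar\'e constants that we use and gives the sampler no information.

\subsection{The Random Target}
With $c_1=10^{-4}$ and $c\le c_1/4$, set
\begin{gather*}
J=\lceil\log_2(Q+1)\rceil,\qquad \ell=\lfloor c_1n/J\rfloor,\\
B=(\ell4^\ell)^J,\qquad N_0=\lceil e^{n/400}\rceil,\qquad N=BN_0 .
\end{gather*}
Since $2\le J\le4\log Q$, we have
\begin{equation}\label{eq:par}
\ell\ge\frac{c_1n}{8\log Q}\ge\frac{c_1}{8c},\qquad |\mathcal A^J|\le B\le e^{3c_1n},\qquad N\le e^{n/200}.
\end{equation}
Every $\nu(b)$ is a positive multiple of $1/B$. Take $N$ vertices and give the address $b$ to exactly $N\nu(b)$ of them. The \emph{$j$-block} of a vertex consists of the vertices that share its letters $j+1,\dots,J$. Let $\Pi_j$ be the symmetric Markov kernel that jumps to a uniform vertex of the $j$-block. Its entries are at most $1/N_0$.

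The edges form a Poisson process of triples $(v,w,j)$ with intensity $\frac n2p_j\Pi_j(v,w)$. Such a triple is an edge between $v$ and $w$ with mark $j$. It consists of the half-edges $(v,w)$ and $(w,v)$, owned by $v$ and $w$, respectively. Loops and multiple edges are allowed. Choose a uniform root $o$ and put $z_o=0$. All other positions $z_v$ are independent and uniform on the sphere of radius $30\sqrt n$.

We thicken the edges by the truncated Gaussian $\phi^n$, where
\[
\phi(y)=e^{-|y|^2/(2n)}\Bigl(1-\bigl(|y|/\sqrt n-2\bigr)_+^3\Bigr)_+
\]
vanishes for $|y|\ge3\sqrt n$. The target is
\begin{equation}\label{eq:target}
\pi(x)=e^{-|x|^2/2}+\sum_{\text{half-edges }(v,w)}2\int_0^{1/2}\phi^n\bigl(x-z_v-s(z_w-z_v)\bigr)\d s .
\end{equation}
We let the root own the first summand. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:good}
There is an absolute constant $C_0$ such that, outside an event of negligible probability:
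\begin{enumerate}
\item[(i)] every vertex owns between $n/2$ and $2n$ half-edges;
\item[(ii)] $\sum_{\text{edges}}(G(v)-G(w))^2\ge\frac n{16}\sum_v(G(v)-\Pi_1G(v))^2$ for all functions $G$;
\item[(iii)] $|z_v-z_w|\ge30\sqrt n$ for $v\ne w$;
\item[(iv)] $V=-\log\pi$ belongs to $\mathcal V_d$.
\end{enumerate}
\end{lemma}

\subsection{From Densities to Addresses}
To \emph{round} a point $x$, choose a summand of \eqref{eq:target} with probability proportional to its value at $x$, and return its owner. For a probability measure $\rho$, let $r[\rho]$ be the law of the address obtained by rounding a sample of $\rho$. If the Fisher information is small, this law determines $\rho/\tilde\pi$ up to a bounded factor on most of the mass.

\begin{lemma}\label{lem:coarse}
Assume (i) and (ii). Let $\rho=f\tilde\pi$ be a probability measure with $\eta:=n\FI(\rho)\le1$, and let $r=r[\rho]$. If $X\sim\rho$ is rounded to a vertex with address $b$, then
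\[
\P\Bigl(\Bigl|\log f(X)-\log\frac{r(b)}{\nu(b)}\Bigr|>C\Bigr)\le C\eta .
\]
Moreover, $\max r\le C(\eta+2^{-\ell})$.
\end{lemma}

\begin{proof}
Let $\psi$ be the normalization of $\phi^n$. Since $\gamma(|y|\le2\sqrt n)\ge3/4$, we have $\psi\le2\gamma$. As the product of $\gamma$ and a log-concave function, $\psi$ satisfies the Poincar\'e inequality with constant $1$ \cite{BGL14}. Put $g=\sqrt f$ and $G=g*\psi$, so that $|\nabla G|^2\le|\nabla g|^2*\psi$.

Let $\pi_{vw}$ be the normalized summand of a half-edge, and let $\mathcal E_{vw}=\int|\nabla g|^2\d\pi_{vw}$. Edges have length at most $60\sqrt n$. By the Cauchy--Schwarz inequality, $(G(z)-G(z_v))^2\le Cn\mathcal E_{vw}$ for every point $z$ of the half-edge. Together with the Poincar\'e inequality for $\psi$, this gives
\[
\int(g-G(z_v))^2\d\pi_{vw}\le Cn\mathcal E_{vw},\qquad (G(z_v)-G(z_w))^2\le Cn(\mathcal E_{vw}+\mathcal E_{wv}).
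\]
For the first summand, $\psi\le2\gamma$ gives $\int(g-G(0))^2\d\gamma\le3\Var_\gamma g\le3\int|\nabla g|^2\d\gamma$.

Let $\hat\pi$ be the joint law of a sample of $\tilde\pi$ and its rounded vertex. By (i), every summand has weight comparable to $1/(nN)$, and every vertex has probability comparable to $1/N$. We sum the above bounds and apply (ii) to $v\mapsto G(z_v)$. With $u=\Pi_1G\ge0$, we obtain
\begin{equation}\label{eq:poincare}
\int(g(x)-u(v))^2\d\hat\pi\le C\eta .
\end{equation}

The function $u$ is constant on $1$-blocks, so it depends only on the address. The law $\nu'$ of the address under $\hat\pi$ is comparable to $\nu$. The function $\bar g=\sqrt{r/\nu'}$ is the conditional $L^2$ norm of $g$ given the address. The conditional triangle inequality gives $\|\bar g-u\|\le\|g-u\|$ in $L^2(\hat\pi)$, and hence $\|g-\bar g\|^2\le C\eta$. Wherever $|\log(g/\bar g)|>1$, we have $g^2\le4(g-\bar g)^2$. Since $X$ and its vertex have law $g^2\hat\pi$, the first claim follows.

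For the second claim, \eqref{eq:poincare} yields $r(b)\le2\nu'(b)u(b)^2+C\eta$ and $\int u^2\d\hat\pi\le C$. A single address carries at most a fraction $C2^{-\ell}$ of the probability of its $1$-block. Thus $\nu'(b)u(b)^2\le C2^{-\ell}$.
\end{proof}

\subsection{From Samplers to Trees}
Next we show that the output addresses of a sampler follow the model of Section \ref{sec:tree}. The point is that there are far fewer addresses than vertices. Their law can therefore be estimated from a number of runs too small to discover a cycle.

\begin{lemma}\label{lem:sim}
For every $Q$-query sampler, there is a random rooted tree with a probability measure $\mu$ supported within distance $2^J$ of the root, with the following property. If addresses are assigned as in Section \ref{sec:tree}, conditionally on the tree and $\mu$, then $r_\mu$ can be coupled with the random target and $\omega$ so that $\E\TV(r[\rho_{V,\omega}],r_\mu)$ is negligible.
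\end{lemma}

\begin{proof}
We define a \emph{lazy run} of the sampler. Initially only the root is revealed. Whenever the sampler names a point $x$, as a query or as its output, we \emph{expand} the revealed vertex nearest to $x$, breaking ties by position. This means that we reveal all its edges, their endpoints and the positions of these. We then answer the query, or round the output, using only the Gaussian summand and the revealed edges in \eqref{eq:target}. A lazy run makes sense on any locally finite rooted graph with positions. It never uses marks or addresses.

\emph{Step 1: lazy runs agree with true runs.} They agree unless, for one of the at most $Q+1$ points $x$ of the lazy run, an edge that is still unrevealed after the expansion passes within $3\sqrt n$ of $x$. We can name its endpoints so that
\[
|x-(1-s)z_v-sz_w|\le3\sqrt n\qquad\text{for some }s\le\tfrac12 .
\]
Condition on the history before this expansion. The edges between unexpanded vertices still form a Poisson process, and the unrevealed positions are still independent and uniform.

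The number of revealed vertices has second moment at most $C(nQ)^2$. So the probability that an unrevealed edge joins two revealed vertices is at most $Cn(nQ)^2/N_0$.

Otherwise $v$ or $w$ is unrevealed. If $v$ is revealed, it is not the vertex that we expand. Then (iii) gives $|x-z_v|\ge15\sqrt n$, and hence $s\ge1/5$. In all cases, an unrevealed endpoint has coefficient at least $1/5$. Its position lies within $15\sqrt n$ of the span of $x$ and the other position, or of the span of $x$ alone if the edge is a loop. A uniform unit vector $\zeta\in\R^n$ satisfies
\begin{equation}\label{eq:cap}
\P(\zeta_1\ge t)\le e^{-nt^2/2},\qquad t\ge0.
\end{equation}
For a fixed pair of vertices, the event therefore has probability at most $4e^{-3n/16}$. A union bound over all pairs and all points $x$ shows that the runs differ with negligible probability. Let $r'$ be the law of the lazy output address, given the graph, the root, the positions and $\omega$. Then $\E\TV(r',r[\rho_{V,\omega}])$ is negligible.

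\emph{Step 2: the tree.} Take a Galton--Watson tree with $\operatorname{Poisson}(n)$ offspring. Place its root at $0$ and its other vertices independently and uniformly on the sphere of radius $30\sqrt n$. Let $\mu$ be the law of the output vertex of a lazy run, given the tree, the positions and $\omega$. It is supported within distance $Q+1\le2^J$ of the root.

Now draw independent marks, and attach a graph vertex to each tree vertex. It is uniform at the root and is drawn from $\Pi_j$ across an edge with mark $j$. The resulting addresses are distributed exactly as in Section \ref{sec:tree}.

\emph{Step 3: the coupling.} Perform $M=\lceil e^{4c_1n}\rceil$ lazy runs on the graph and $M$ on the tree. They use the same $\omega$ and otherwise independent randomness, and each starts with only the root revealed. When a graph vertex $v$ is first expanded in any run, its edges with mark $j$ to a vertex $w$ not yet seen in any run have intensity $np_j\Pi_j(v,w)$. The children in the tree have the same intensity.

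We can thus generate both explorations identically until some graph vertex is drawn twice. There are at most $M(Q+1)$ expansions, so this has probability at most $C(nMQ)^2/N_0$, which is negligible. Outside this event, the two lists of $M$ output addresses coincide.

The first list is conditionally i.i.d.\ with law $r'$, and the second with law $r_\mu$. Each empirical measure is within expected total variation $\sqrt{B/M}$ of its law. This is negligible by \eqref{eq:par}, and the triangle inequality completes the proof.
\end{proof}

\subsection{Hardness of Stationarity}
The three lemmas and Proposition \ref{prop:tree} now give our main result.

\begin{theorem}\label{thm:lower}
For every $\theta\in(0,1)$ there is $c\in(0,1)$ such that the following holds for all integers $n\le d$ and $2\le Q\le e^{cn}$. For every $Q$-query sampler there is $V\in\mathcal V_d$ such that, with probability at least $1-\theta$ over $\omega$, every probability measure $\rho$ with
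\[
\TV(\rho,\rho_{V,\omega})\le c\qquad\text{and}\qquad\FI(\rho)\le\frac cn
\]
satisfies
\[
\sqrt{R(\rho)}\ge\frac{cn}{\log Q}\qquad\text{and}\qquad
\inf_{L\in\R}\rho\Bigl(\Bigl|\log\frac\rho\pi-L\Bigr|\ge\frac{cn}{\log Q}\Bigr)\ge c .
\]
\end{theorem}

\begin{proof}
Take $\delta$ from Proposition \ref{prop:tree} for $\theta/2$, and let $c$ be small in terms of $\delta$ and $\theta$. By \eqref{eq:par}, $\ell$ is then as large as we wish. Since $n\ge(\log2)/c$, a negligible quantity divided by $c$ tends to $0$ with $c$.

By Lemma \ref{lem:sim} and Markov's inequality, three events hold together with probability at least $1-\theta$: the conclusions of Lemma \ref{lem:good}, the bound $\TV(r[\rho_{V,\omega}],r_\mu)\le c$, and the alternative of Proposition \ref{prop:tree}. We show that they imply the assertion. Averaging over the random target then yields a single $V\in\mathcal V_d$.

Let $\rho=f\tilde\pi$ be as in the theorem, and let $r=r[\rho]$. Then $\TV(r,r_\mu)\le2c$. Lemma \ref{lem:coarse} gives $\max r_\mu\le C(c+2^{-\ell})<\delta$, so \eqref{eq:rough} holds.

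Wherever $|\log(r/r_\mu)|>1$, we have $r\le2|r-r_\mu|$, so this set has $r$-mass at most $8c$. Combining this with \eqref{eq:rough} and Lemma \ref{lem:coarse}, we get for every $L$ that
\[
\rho\bigl(|\log f-L|>\delta\ell-C\bigr)\ge\frac\delta8-Cc .
\]
For small $c$, this gives $\rho(|\log f-L|\ge\delta\ell/2)\ge\delta/16$, and hence $R(\rho)\ge\delta^3\ell^2/64$. Both claims follow from \eqref{eq:par}.
\end{proof}

The second inequality shows that the variance is not caused by rare events. However the total mass is chosen, a fixed fraction of the samples is weighted incorrectly by a factor $\exp(cn/\log Q)$.

In the next two corollaries, $c$ is the constant for $\theta=1/4$, and
\begin{equation}\label{eq:range}
0<\varepsilon<\alpha,\qquad n=\min\bigl\{d,\lfloor c/(4\varepsilon)\rfloor\bigr\},\qquad2\le Q\le e^{cn}.
\end{equation}

\begin{corollary}\label{cor:stat}
Assume \eqref{eq:range}. No $Q$-query sampler achieves either of the following with probability at least $1/2$ for all $V\in\mathcal V_d$:
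\begin{enumerate}
\item[(a)] $\rho_{V,\omega}$ is within total variation $c$ of an $\varepsilon$-stationary measure;
\item[(b)] $\rho_{V,\omega}$ is within total variation $c/2$ of $\tilde\pi(\cdot\,|\,S)$ for some $\varepsilon$-metastable set $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, using Lemma \ref{lem:mode} for (b), there is a measure within total variation $c$ of $\rho_{V,\omega}$ with $\FI\le c/n$ and $R<1$. Since $cn/\log Q\ge1$, Theorem \ref{thm:lower} provides a target for which this has probability at most $1/4$.
\end{proof}

We return to the JKO scheme. For exact steps, the reaction part of condition \eqref{eq:descent} below follows from \cite[Lemma 3.3]{DHS26}, with $h$ equal to half the step size. We impose the condition only away from stationary points, so the scheme is free to stall in a subset of the modes.

\begin{corollary}\label{cor:descent}
Assume \eqref{eq:range}, and let $h>0$ and $K\ge8C_0d/(h\varepsilon)$. Let $\rho_0=\exp(-C_0d-|\cdot|^2/2)$. For every $V\in\mathcal V_d$ and $\omega$, let $\rho_1,\dots,\rho_K$ be finite measures such that $\kl(\rho_k\|\pi)$ is nonincreasing for $0\le k\le K$ and
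\begin{equation}\label{eq:descent}
\kl(\rho_k\|\pi)\le\kl(\rho_{k-1}\|\pi)-hD_\alpha(\rho_k)
\end{equation}
whenever $k\ge1$ and the normalization $\tilde\rho_k$ is not $\varepsilon$-stationary. Then no family of $Q$-query samplers produces $\tilde\rho_1,\dots,\tilde\rho_K$ within total variation $c$ for all $V$ and $\omega$.
\end{corollary}

\begin{proof}
In the notation of \eqref{eq:split}, put $E_k=Z-\kl(\rho_k\|\pi)=m_k(1-\bar u_k)$. This sequence is nondecreasing and bounded by $Z$. Since $\rho_0\le\pi\le e^{2C_0d}\rho_0$, we have $E_0\ge m_0\ge e^{-2C_0d}Z$.

If $\tilde\rho_k$ is not $\varepsilon$-stationary, then
\[
D_\alpha(\rho_k)\ge\varepsilon m_k(1+\bar u_k^2)\ge\varepsilon E_k/2,
\]
and \eqref{eq:descent} gives $E_{k-1}\le e^{-h\varepsilon/2}E_k$. This can happen at most $4C_0d/(h\varepsilon)\le K/2$ times. Including a uniform index $k$ in the training seed would therefore contradict Corollary \ref{cor:stat}.
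\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

Finally, we show that the rate $d/\log Q$ is attained on all of $\mathcal V_d$ by transport alone.

\subsection{Algorithm}
Let $P_t$ be the semigroup of the diffusion $\mathrm dX_t=-\nabla V(X_t)\d t+\sqrt2\d B_t$, and put $T=Q^{1/9}\ge3$.
\begin{enumerate}
\item \textbf{Training.} Draw $s$ uniformly from $[0,T^3]$ and, independently, $\log t$ uniformly from $[\log T,2\log T]$. Starting from $\gamma$, simulate the diffusion up to time $s$ by $\lfloor Q/2\rfloor$ equal Euler steps. Store $t$ and the endpoint $\hat X$.
\item \textbf{Sampling.} Starting from $\hat X$ with fresh noise, simulate the diffusion up to time $t$ by $\lfloor Q/2\rfloor$ equal Euler steps. Return the endpoint $\hat Y$.
\end{enumerate}

\subsection{Analysis}
We first study the exact diffusion. Let $X$ have law $\bar\rho=T^{-3}\int_0^{T^3}\gamma P_s\d s$, independently of $t$. Given $(t,X)$, let $Y$ and $Y'$ be independent with law $P_t(X,\cdot)$. We write $p_t(x,y)$ for the density of $P_t(x,\cdot)$ with respect to $\tilde\pi$. It is positive and symmetric.

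\begin{lemma}\label{lem:entropy}
For $V\in\mathcal V_d$, the measures $\gamma P_s$ have second moments at most $Cd$, and
\[
\FI(\bar\rho)\le\frac{Cd}{T^3},\qquad\E\kl(P_t(X,\cdot)\|\tilde\pi)\le Cd,\qquad\E\FI(P_t(X,\cdot))\le\frac{Cd}T .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and the invariance of $\tilde\pi$, we have $\gamma P_s\le e^{4C_0d}\gamma$. Jensen's inequality for $\exp(|x|^2/4)$ gives the moment bound.

Conjugation by $e^{V/2}$ turns the generator into $\Delta+\frac12\Delta V-\frac14|\nabla V|^2$, whose potential term is at most $C_0d/2$. The Feynman--Kac formula yields
\[
\log p_1(x,y)\le\log Z+\tfrac12(V(x)+V(y))+\tfrac12C_0d\le Cd+\tfrac14(|x|^2+|y|^2).
\]
Hence $\E\kl(P_1(X,\cdot)\|\tilde\pi)\le Cd$, and the divergence decreases with time.

The other two bounds follow from the dissipation inequality $\int_0^\infty\FI(\mu P_s)\d s\le\kl(\mu\|\tilde\pi)$ \cite{BGL14}. For the first, take $\mu=\gamma$ and use the convexity of $\FI$. For the last, take $\mu=P_1(X,\cdot)$ and note that the density of $t$ is at most $1/T$.
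\end{proof}

The key step compares both $p_t(X,Y)$ and $p_t(X,Y')$ with the symmetric quantity $p_{2t}(Y,Y')$. The error is the entropy lost between times $t$ and $2t$, and these losses telescope over the time scales.

\begin{lemma}\label{lem:flat}
Let $H>0$, and let $\Lambda_t$ be $\log p_t$ clipped to $[-H,H]$. Then
\[
\E|\Lambda_t(X,Y)-\Lambda_t(X,Y')|\le4+CH\Bigl(\frac1{\log T}+\sqrt{\frac dT}\Bigr).
\]
\end{lemma}

\begin{proof}
For deterministic $t$, put $F(t)=\E\Lambda_t(X,Y)\in[-H,H]$. Fix $t\le T^2$ and write $\bar\rho=g^2\tilde\pi$. By reversibility, $(Y',X,Y)$ has density $g(X)^2$ with respect to the law of the stationary diffusion at times $0,t,2t$.

If we replace this density by $g(Y')^2$, then $Y'\sim\bar\rho$ and $Y\sim P_{2t}(Y',\cdot)$. The squared total variation between the two laws is at most the stationary mean of $(g(X)-g(Y'))^2$. This mean equals
\[
2\langle g,(I-P_t)g\rangle_{\tilde\pi}\le\tfrac t2\FI(\bar\rho)\le Cd/T .
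\]
Consequently, $A=\Lambda_t(X,Y)-\Lambda_{2t}(Y',Y)$ satisfies $\E A\le F(t)-F(2t)+CH\sqrt{d/T}$.

Given $(X,Y')$, the ratio $p_{2t}(Y',Y)/p_t(X,Y)$ has mean $1$. It dominates the negative part of $A$, so $\E|A|\le\E A+2$. The same bound holds with $Y$ and $Y'$ exchanged. As $\Lambda_{2t}$ is symmetric, we obtain
\[
\E|\Lambda_t(X,Y)-\Lambda_t(X,Y')|\le2(F(t)-F(2t))+4+CH\sqrt{d/T}.
\]
It remains to average over $t$, using
\[
\int_T^{T^2}\frac{F(t)-F(2t)}t\d t=\int_T^{2T}\frac{F(t)}t\d t-\int_{T^2}^{2T^2}\frac{F(t)}t\d t\le2H\log2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\theta\in(0,1)$ there is $C_\theta$ such that the following holds for all $d\ge2$, $Q\ge d^{C_\theta}$ and $V\in\mathcal V_d$. With probability at least $1-\theta$, the output law of the above sampler is within total variation $\theta$ of a probability measure $\rho$ with
\[
\FI(\rho)\le Q^{-1/10}\qquad\text{and}\qquad\sqrt{R(\rho)}\le C_\theta\Bigl(1+\frac d{\log Q}\Bigr).
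\]
\end{theorem}

\begin{proof}
The negative part of $\log p_t(X,Y)$ has mean at most $1$, so Lemma \ref{lem:entropy} gives $\E|\log p_t(X,Y)|\le Cd$. Choose $H=Cd/\theta^2$ so that clipping occurs with probability at most $\theta^2/32$. By Lemma \ref{lem:flat} and Markov's inequality, there is $w\le C_\theta(1+d/\log Q)$ with
\[
\P\bigl(|\log p_t(X,Y)-\log p_t(X,Y')|>w\bigr)\le\theta^2/8 .
\]
Write $\sigma=P_t(X,\cdot)=f\tilde\pi$. With probability at least $1-\theta/2$ over $(t,X)$, we thus have $\FI(\sigma)\le Cd/(\theta T)$, and $\sigma(|\log f-L|>w)\le\theta/2$ for some $L$.

On this event, let $\rho\propto\chi^2\sigma$ with $\chi=\min\{1,(w+1-|\log f-L|)_+\}$. The normalizing constant is at least $1-\theta/2$, so $\TV(\rho,\sigma)\le\theta/2$. Since $|\nabla(\chi\sqrt f)|\le3|\nabla\sqrt f|$, we get $\FI(\rho)\le18\FI(\sigma)\le Q^{-1/10}$. Since $\chi^2\log^2\chi\le e^{-2}$, we get $R(\rho)\le2(w+1)^2+3$.

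Finally, we account for the discretization. The total time is at most $2T^3$, and the step size is at most $\tau=3T^3/Q\le1$. By \eqref{eq:basic} and Lemma \ref{lem:entropy}, the mean squared displacement of the diffusion within one step is at most $C\tau d^2$. As $\nabla V$ is $C_0d$-Lipschitz, Girsanov's theorem bounds the KL divergence of the diffusion from its Euler scheme by $Cd^4T^3\tau\le Cd^4Q^{-1/3}$.

By Pinsker's inequality, the laws of $(t,X,Y)$ and $(t,\hat X,\hat Y)$ differ by at most $\eta=Cd^2Q^{-1/6}$ in total variation. Hence $(t,\hat X)$ lies in the above event with probability at least $1-\theta/2-\eta$, and $\E\TV(\rho_{V,\omega},P_t(\hat X,\cdot))\le2\eta$. For large $C_\theta$ we have $\eta\le\theta^2/10$, and Markov's inequality finishes the proof.
\end{proof}

\begin{remark}[Sharpness and scope]
Take $n=d$ in Theorem \ref{thm:lower}, and apply Theorem \ref{thm:upper} with a tolerance below the constant $c$ of that theorem. For $d^{C_\theta}\le Q\le e^{cd}$, both bounds on $\sqrt R$ are then of order $d/\log Q$. In particular, the best guarantee with a sufficiently large polynomial budget is of order $d/\log d$. By \eqref{eq:basic} and Corollary \ref{cor:stat}, reaching an $\varepsilon$-stationary point costs $e^{\Theta(d)}$ queries for $\varepsilon<\min\{\alpha,c/(4d)\}$. For larger $\varepsilon$ we do not know the exact exponent. All lower bounds here concern the worst case, and they leave room for reaction to help on structured targets.
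\end{remark}

\appendix
\section{Auxiliary Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:good}]
(i) For each vertex, the numbers of triples having it as first and as second entry are both $\operatorname{Poisson}(n/2)$. Each lies in $[n/4,n]$ except with probability $2e^{-n/16}$. A union bound applies because $N\le e^{n/200}$.

(ii) We use the matrix Chernoff bound \cite[Theorem 1.1]{T12}. Consider a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $2$, whose mean is at least $mI$. Its smallest eigenvalue is below $m/2$ with probability at most $Ne^{-m/16}$.

The number of edges with mark $1$ is $\operatorname{Poisson}(nN/8)$, so it is at least $nN/16$ except with negligible probability. Given this number, the corresponding matrices $(e_v-e_w)(e_v-e_w)^\top$ are independent with mean $\frac2N(I-\Pi_1)$. They act on the range of $I-\Pi_1$. There we apply the bound with $m=n/8$, and $Ne^{-n/128}$ is negligible.

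(iii) The root has distance exactly $30\sqrt n$ from every other position. By \eqref{eq:cap}, any other pair is too close with probability at most $e^{-n/8}$, and $N^2e^{-n/8}$ is negligible.

(iv) Assume (i), and write $\pi(x)=e^{-|x|^2/2}+\int\phi^n(x-z)\d\lambda(z)$, where $\lambda$ has mass at most $2nN\le e^n$. For $|x|>33\sqrt n$ we have $V=|x|^2/2$. Let $|x|\le33\sqrt n$. Then $e^{-Cn}\le\pi(x)\le2e^n$, which gives the bound on $V$. H\"older's inequality yields
\begin{equation}\label{eq:holder}
\int\phi^{n-2}(x-z)\d\lambda(z)\le e^2\pi(x)^{1-2/n}\le C\pi(x).
\end{equation}
Where $\phi>0$, we have $\phi\le1$, $|\nabla\phi|^2\le C/n$ and $\|\nabla^2\phi\|\le C/n$. In particular, $\phi^n$ is $C^2$. Let a prime denote the derivative along a unit vector $e$, so that $\pi V''=(\pi')^2/\pi-\pi''$. We compute
\[
\pi''=(\langle x,e\rangle^2-1)e^{-|x|^2/2}+\int\bigl(n(n-1)\phi^{n-2}(\phi')^2+n\phi^{n-1}\phi''\bigr)\d\lambda .
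\]
By \eqref{eq:holder}, $\pi''\le Cn\pi$, and hence $V''\ge-Cn$. The Cauchy--Schwarz inequality gives
\[
\frac{(\pi')^2}\pi\le\langle x,e\rangle^2e^{-|x|^2/2}+\int n^2\phi^{n-2}(\phi')^2\d\lambda .
\]
Subtracting $\pi''$ and using \eqref{eq:holder} again, we arrive at
\[
\pi V''\le e^{-|x|^2/2}+\int\bigl(n\phi^{n-2}(\phi')^2-n\phi^{n-1}\phi''\bigr)\d\lambda\le C\pi .\qedhere
\]
\end{proof}

\end{document}
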